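# Equilibrium Learning in Potential Games with Malicious Players: A Shared-Coin Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study potential games with bandit feedback in which an unknown set of honest players follows a learning algorithm and the others are malicious. Existing guarantees cover two extremes: small Nash regret when everyone is honest, and small regret for a lone honest player. For the cases in between, we require each profile of the honest players to be nearly a Nash equilibrium against the average malicious play in the rounds where that profile is used. We call the cumulative error the *conditional Nash regret*.

For $n$ players, $m$ actions and $T\ge(nm)^5$ rounds, we give an algorithm with expected conditional Nash regret $O(n^2T\log(n\log T)/\log T)$ for every honest set. It keeps the rate $\widetilde O(T^{4/5})$ at both extremes. The honest players do not communicate, but they share a coin whose current toss is hidden from the malicious players.

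No polynomial rate is possible. In one fixed three-player game, learners who see only their own actions and costs suffer $T/(\log T)^{2+o(1)}$, even with a shared coin. Over games with $O(\log\log T)$ players and $(nm)^5\le T$, the minimax value is $T/(\log T)^{1+o(1)}$, with or without communication.

## 1 Introduction

A learning rule for a potential game is usually asked to pass two tests. If all players adopt it, play should approach a Nash equilibrium. If one player adopts it and the others are malicious, that player should have small regret. Dong et al. (2024) propose a Frank-Wolfe method for both tests under bandit feedback, with stated bounds of $O(T^{4/5})$ for each.

These tests leave out most ways in which a rule can be adopted. Suppose that ninety-nine players follow it and one does not. The convergence theorem no longer applies, and the regret theorem gives the ninety-nine only a coarse correlated equilibrium condition. Yet for each behavior of the last player, they still face a potential game. We ask whether they can learn to play its Nash equilibria, without knowing who is honest and without any assumption that the malicious behavior settles down.

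To make this precise, we group the rounds by the mixed profile of the honest players. Each profile is charged its Nash gap against the average malicious play in its group. The total, the conditional Nash regret, equals the Nash regret when everyone is honest and bounds the usual regret when one player is.

Our results are as follows.

1. **Every honest set can learn** (Theorem 1). One bandit algorithm has sublinear conditional Nash regret for every honest set, against adaptive opponents. It also has the rate $\widetilde O(T^{4/5})$ at both extremes. It requires a shared coin that the opponents cannot see in advance.
2. **A few malicious players cost only polynomial time** (Theorem 2). Against at most $f$ oblivious malicious players, a second shared-coin algorithm brings the regret per player and per round below $\epsilon$ in $m^2(n/\epsilon)^{O(1+f\epsilon^{-3}\log m)}$ rounds. This is polynomial in $n$ for fixed $f,m,\epsilon$.
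3. **One malicious player rules out every polynomial rate** (Theorem 3). This holds in a fixed three-player game, for all learners who see only their own actions and costs.
4. **Communication does not restore polynomial bounds** (Theorem 4). A central planner who knows the game can need $2^{\Omega(n)}$ rounds to reach accuracy $1/n^2$. The same construction shows that the power of $\log T$ in Theorem 1 is optimal when the game may grow with $T$.

**Table 1.** Dependence on $T$ of the expected regret.

| | All honest | One honest | Any honest set | Setting |
|---|---|---|---|---|
| Panageas et al. (2023), Dadi et al. (2024) | $\widetilde O(T^{4/5})$ | $\widetilde O(T^{4/5})$ | N/A | congestion games |
| Dong et al. (2024) | $O(T^{4/5})$ | $O(T^{4/5})$ | N/A | no shared coin |
| **Theorem 1** | $\widetilde O(T^{4/5})$ | $\widetilde O(T^{4/5})$ | $O\big(\frac{T\log\log T}{\log T}\big)$ | shared coin |
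| **Theorem 3** | | | $\Omega\big(\frac{T}{\log^2T\sqrt{\log\log T}}\big)$ | fixed game, no communication |
| **Theorem 4** | | | $\Omega\big(\frac{T}{\log T\log\log T}\big)$ | $n=O(\log\log T)$, $m\le T^{1/10}$, central planner |

## 2 Related Works

**Learning in potential games.** Potential games are due to Monderer and Shapley (1996). Song et al. (2022) and Cui et al. (2022) learn equilibria from bandit samples, and Etesami (2026) treats Markov $\alpha$-potential games. Panageas et al. (2023), Dadi et al. (2024) and Dong et al. (2024) combine Nash regret with individual regret. The equilibrium statements in all these works assume that every player follows the algorithm.

**Players who deviate.** Blum et al. (2008) prove welfare bounds for no-regret players among Byzantine ones. A common safeguard is to fall back on an individual no-regret rule once a deviation is detected (Syrgkanis et al., 2015; Collina et al., 2026). Shah and Marden (2026) show that completely uncoupled welfare maximization is not robust to one deviant. We know of no earlier Nash-type guarantee for an unknown set of bandit learners among arbitrary opponents.

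**Swap regret and calibration.** Conditioning on the current profile is familiar from calibrated Nash dynamics, which use common forecasts of observed play (Kakade and Foster, 2008; Foster and Hart, 2018). For a single decision maker choosing pure profiles, our criterion is the local swap regret of Bowling and Zinkevich (2012), who study it under full information.

Our algorithms borrow several ideas. Telescoping over nested time scales comes from Dagan et al. (2024) and Peng and Rubinstein (2024), whose tree-shaped lower bounds also precede Theorem 4. Giving each step of a local method its own online learner goes back to Streeter and Golovin (2008). Our update protects a baseline as in Even-Dar et al. (2008) and Sani et al. (2014). Theorem 2 uses the random-scale idea of Drucker (2013) and Qiao and Valiant (2019), with an entropy increment as in Peng (2025). Theorem 3 uses multi-scale Gaussian noise, as Dekel et al. (2014) do for switching costs. Its proof was suggested by the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).

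## 3 Learning with Malicious Players in Potential Games

### 3.1 Potential games with malicious players

There are $n\ge2$ players with finite action sets $\mathcal A_i$, and $m=\max_i|\mathcal A_i|\ge2$. The costs $c_i:\mathcal A\to[0,1]$ admit a potential $\Phi$:
$$c_i(a)-c_i(b,a_{-i})=\Phi(a)-\Phi(b,a_{-i}).$$
Let $R=\max\{1,\max\Phi-\min\Phi\}$. Changing one action at a time shows that $R\le n$. All functions extend to mixed strategies by expectation.

A nonempty set $I\subseteq[n]$ of players is honest. We write $x\in\prod_{i\in I}\Delta(\mathcal A_i)$ for an honest profile and $y\in\Delta(\mathcal A_{-I})$ for a joint strategy of the malicious players. For $i\in I$, put
$$\operatorname{gap}_i(x,y)=c_i(x,y)-\min_{b\in\mathcal A_i}c_i(b,x_{-i},y).$$

**Learning protocol.** Round $t\in[T]$ proceeds as follows.

1. The malicious players choose $y^t$, knowing everything that happened in earlier rounds. They are *oblivious* if $(y^t)$ is fixed in advance.
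2. The honest players see a fresh common random variable, the *coin*.
3. Each honest player chooses a mixed strategy $\pi_i^t$. The joint action $a^t$ is drawn from $\pi^t\otimes y^t$, where $\pi^t=(\pi^t_i)_{i\in I}$.
4. Player $i$ observes only $a_i^t$ and a cost $C_i^t\in[0,1]$ with conditional mean $c_i(a^t)$.

Our algorithms know $n$, $m$ and $T$. They know neither $I$ nor the costs.

**Solution concepts.** Nobody can best respond to an unpredictable $y^t$ in every round, so the malicious play has to be averaged. Let $T_x=\{t:\pi^t=x\}$, and let $\bar y_x$ be the average of $y^t$ over $T_x$.

**Definition 3.1 (Conditional Nash regret).** Summing over the profiles that are played,
$$\mathrm{NR}_I=\sum_x|T_x|\max_{i\in I}\operatorname{gap}_i(x,\bar y_x),\qquad \mathrm{NR}_{I,i}=\sum_x|T_x|\operatorname{gap}_i(x,\bar y_x).$$

We have $\max_i\mathrm{NR}_{I,i}\le \mathrm{NR}_I\le\sum_i\mathrm{NR}_{I,i}$. By linearity,
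$$\mathrm{NR}_{I,i}=\max_{\phi}\sum_{t=1}^T\big[c_i(\pi^t,y^t)-c_i(\phi(\pi^t),\pi^t_{-i},y^t)\big],\tag{1}$$
where $\phi$ ranges over all maps from honest profiles to $\Delta(\mathcal A_i)$.

For $I=[n]$, $\mathrm{NR}_I$ is exactly the Nash regret of Dong et al. (2024). Restricting (1) to constant maps gives the usual regret, which we denote by $\mathrm{Regret}_i$.

The criterion also constrains outcomes. Let
$$\bar\mu_T=\frac1T\sum_t\pi^t\otimes y^t,\qquad \mathcal E_I=\operatorname{conv}\{x\otimes y:\operatorname{gap}_i(x,y)=0\text{ for all }i\in I\}.$$
Since $\bar\mu_T=\sum_x\frac{|T_x|}{T}\,x\otimes\bar y_x$, compactness shows that in a fixed game $\mathrm{NR}_I=o(T)$ forces $\bar\mu_T$ to approach $\mathcal E_I$. Play then looks like a mixture of Nash equilibria of the games that the malicious players induce.

### 3.2 Algorithm and analysis

The algorithm maintains a tree of virtual profiles. A child differs from its parent by the move of one player, and deeper nodes change faster. In each round, the coin selects the node to be played.

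**Parameters.** Let
$$L=\Big\lfloor\frac{\ln T}{40\ln(n\ln T)}\Big\rfloor,\quad \eta=\frac1{4(L+1)},\quad B=\Big\lceil\frac{3\ln T}{\eta^2}\Big\rceil,\quad N=\Big\lceil\frac{T^{3/5}}{B^L}\Big\rceil,\quad \tau=NB^L,$$
$$\gamma=T^{-1/5},\quad \omega=T^{-2},\quad \xi=4\sqrt{\frac{nm(L+1)\ln T}{\gamma\tau}},\quad \Theta=8\xi T^{2/5}+\frac{2n^2}{\xi}.$$

Time is cut into *epochs* of $\tau$ rounds, also called level-$0$ blocks. For $\ell<L$, each level-$\ell$ block is cut into $B$ equal level-$(\ell+1)$ blocks. Play after the last complete epoch is arbitrary.

**The tree.** The nodes are the words $w$ over $[n]$ of length $|w|\le L$. Give node $w$ the probability $p(w)=n^{-|w|}/(L+1)$. Player $i$ stores a root strategy $x_i^\varnothing$ and, for $|w|<L$, weights $\lambda_i^w(b)$. These define her strategy at every node:
$$x_i^{wj}=x_i^w\quad(j\ne i),\qquad x_i^{wi}=\frac{x_i^w+\sum_b\lambda_i^w(b)\,e_b}{1+\sum_b\lambda_i^w(b)},\tag{2}$$
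where $e_b$ is the point mass at $b$.

> **Algorithm 1: Multi-scale tree of unilateral moves (player $i$)**
>
> For each round $t$:
>
> 1. For each $|w|<L$, if a level-$|w|$ block starts, reset $\lambda_i^w(b)=\omega$ for all $b$.
> 2. Read a node $W_t\sim p$ from the coin. Independently, with probability $\gamma$, the coin names a uniformly random *explorer* in $[n]$.
> 3. Play uniformly if $i$ is the explorer, and play $x_i^{W_t}$ otherwise.
> 4. For all $w$ and $b$, set
> $$\hat c_i^{w,t}(b)=\frac{n|\mathcal A_i|}{\gamma p(w)}\,C_i^t\,\mathbf 1\{W_t=w,\ i\text{ explores},\ a_i^t=b\},\qquad \tilde r_i^{w,t}(b)=\langle x_i^w,\hat c_i^{w,t}\rangle-\hat c_i^{w,t}(b).$$
> Let $\hat r_i^w(J,b)$ be the average of $\tilde r_i^{w,t}(b)$ over a block $J$, clipped to $[-2,2]$.
> 5. For each $|w|<L$, if a level-$(|w|+1)$ block $J$ ends, multiply $\lambda_i^w(b)$ by $\exp\big(\eta\,\hat r_i^w(J,b)-4\eta^2\big)$.
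> 6. If an epoch ends, apply the root rule.

**The root rule.** Initially $x_i^\varnothing$ is a pure action. After the $e$-th epoch $J_e$, let $G_i(e)=\max_b\hat r_i^\varnothing(J_e,b)$.

- If $e\equiv i\pmod n$ and $G_i(e)>4\xi$, player $i$ *moves* her root strategy to a maximizing action.
- If $\sum_{e'\le e}G_i(e')>\Theta$, she abandons these tests for good. She then chooses her root strategy by Hedge, with one step per epoch and rate $\sqrt{8T^{-2/5}\ln m}$. Its losses are the epoch averages of $\hat c_i^{\varnothing,t}$, clipped to $[0,1]$.

The root rule combines standard best-response and fallback devices. It is needed only for parts (b) and (c) below.

**Theorem 1 (Any honest set).** *Let $T\ge(nm)^5$. Suppose the players in $I$ run Algorithm 1, and the others act arbitrarily without seeing the current coin.*

*(a) For every $I$,*
$$\mathbb E[\mathrm{NR}_I]\le\sum_{i\in I}\mathbb E[\mathrm{NR}_{I,i}]=O\Big(\frac{nR\,T\ln(n\ln T)}{\ln T}\Big).$$

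*(b) If $I=[n]$, the expected Nash regret is $O\big((n^2+\sqrt{nm}\ln T)\,T^{4/5}\big)$.*

*(c) If $I=\{i\}$, then $\mathbb E[\mathrm{Regret}_i]=O\big((n^2+\sqrt{nm}\ln T)\,T^{4/5}\big)$.*

*Proof outline.* While the profile $x^w$ is held fixed, its child $x^{wi}$ learns a best response for player $i$. The gap of $i$ at $x^w$ is therefore at most the potential drop from $x^w$ to $x^{wi}$, plus a small error. If $i$ is malicious, the child has the same honest profile as its parent, so nobody has to identify her. Along a random path the drops sum to at most $R$, and there are $L+1$ levels to share this amount. Parts (b) and (c) hold because a child barely leaves its parent unless it detects a real gain. The full proof is in Appendix A.1.

**Remark 3.1.** A finite-horizon Markov potential game, restricted to finite policy sets and with returns scaled to $[0,1]$, is a potential game whose actions are policies. Theorem 1 applies to it with $m$ equal to the largest number of policies of a player.

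### 3.3 Few malicious players

Part (a) is informative only when $T$ is exponential in $n$. This can be avoided when the malicious players are few and oblivious, provided we average the regret over players.

The following parameters are local to Algorithm 2. Given $\epsilon\in(0,1]$ and $f\ge0$, let
$$K=\lceil5n/\epsilon\rceil,\quad B=K\lceil10/\epsilon\rceil,\quad L=\max\{1,\lceil550f\epsilon^{-3}\ln m\rceil\},\quad N=\lfloor T/B^L\rfloor.$$
The level-$\ell$ blocks cut the first $NB^L$ rounds into $B^\ell$ equal intervals.

> **Algorithm 2: Best responses at a random scale**
>
> Use the coin once to draw $\ell$ uniformly from $\{0,\dots,L-1\}$. In each level-$\ell$ block, with sub-blocks $J_1,\dots,J_B$:
>
> 1. Start from a fixed pure profile. Use the coin to draw $K'$ uniformly from $\{0,\dots,K-1\}$ and $i_1,i_2,\dots$ uniformly from $[n]$, all independently.
> 2. During $J_j$, for $j\le K'$, player $i_j$ plays uniformly and the others keep their actions. She then adopts an action $b$ minimizing $\hat c_j(b)=\frac{|\mathcal A_{i_j}|}{|J_j|}\sum_{t\in J_j}C_{i_j}^t\mathbf 1\{a^t_{i_j}=b\}$.
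> 3. Keep the resulting profile until the block ends.

**Theorem 2 (Few malicious players).** *Suppose that at most $f$ players are malicious, that they are oblivious, and that the others run Algorithm 2. If*
$$T\ge\lceil100m^2/\epsilon^2\rceil B^L=m^2(n/\epsilon)^{O(1+f\epsilon^{-3}\ln m)},$$
*then $\frac1n\sum_{i\in I}\mathbb E[\mathrm{NR}_{I,i}]\le\epsilon T$.*

*Proof outline.* The entropy of the averaged malicious play is monotone in the scale and is at most $f\ln m$. At a random scale the play is therefore nearly stationary, and ordinary best responses work. See Appendix A.2.

## 4 Lower Bounds

### 4.1 One malicious player, without communication

Let $\Gamma_0$ be the following game. Players $1$ and $2$ choose $a_1,a_2\in\{\pm1\}$, and player $3$ chooses $(z_1,z_2)\in\{\pm1\}^2$. The costs are
$$c_1=\frac{1-a_1z_1}4,\qquad c_2=\frac{1-a_2z_2}4,\qquad c_3=\Phi=c_1+c_2,$$
and they are observed without noise. The honest set is $I=\{1,2\}$.

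**Theorem 3 (No polynomial rate).** *Consider any algorithms for players $1$ and $2$ that observe only their own actions and costs. They may know $\Gamma_0$, $I$ and $T\ge2$, and may use any shared and private randomness. Put $D=\lfloor\log_2T\rfloor$. Then*
$$\sup_{\text{oblivious }(y^t)}\mathbb E[\mathrm{NR}_I]\ \ge\ \frac{T}{128D^2\sqrt{\ln(32D^2)}}.$$
*The same bound holds with $\mathrm{NR}_I$ replaced by $T\cdot\operatorname{dist}_{\ell_1}(\bar\mu_T,\mathcal E_I)$.*

The last sentence shows that the obstruction does not come from conditioning on exact mixed strategies. It is visible in the time-averaged outcome.

*Proof outline.* Neither player may regret not having copied the other. Hence an averaged learner must do about as well on its true input as it would if it were fed any other input. We feed it Gaussian noise with equal energy at every time scale. Rotating the noise of adjacent intervals preserves its law but gives the learner a small preview of the future. To gain nothing from the preview, the learner must respond almost equally at adjacent scales. But it cannot respond at the scale of one round, and it must respond at scale $T$. See Appendix B.1.

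**Remark 4.1.** Suppose instead that the honest players know $I$ and $\Phi$ and observe the malicious actions. They can then use the coin to run a single swap-regret algorithm on their joint actions (Blum and Mansour, 2007). This gives $O(\sqrt T)$ in every fixed game, with a constant exponential in $|I|$. The next theorem shows that the constant cannot be made polynomial.

### 4.2 Many players, with communication

**Theorem 4 (Central planner).** *Let $1\le k\le D$ be integers. There is an identical-interest game with $k$ honest players, $k$ malicious players and*
$$m\le(64k^2D^3+1)^{\lceil D/k\rceil}$$
*with the following property. Let a randomized planner know the game, observe all past play, and choose all honest strategies. For every $T\le2^{D-1}$, some oblivious sequence gives*
$$\mathbb E[\mathrm{NR}_I]\ge\frac{T}{2kD}.$$

*Proof outline.* The malicious players walk through a binary tree and reveal a secret symbol at each right turn. A profile cannot contain symbols that have not yet been revealed. This assigns to each profile a single target, and the unilateral moves to that target have positive total gain in almost every round in which the profile is used. See Appendix B.2.

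**Corollary 5.** *The following hold even for a central planner.*

*(a) For even $n$, there is a game with $m\le2n^5+1$ in which the worst-case value of $\mathbb E[\mathrm{NR}_I]$ is at least $2T/n^2$ for all $T\le2^{n/2-1}$. So no bound $\operatorname{poly}(n,m)\,T^{1-\delta}$ with $\delta>0$ is possible.*

*(b) Let $C$ be a large enough constant. Over potential games with $n\le C\ln\ln T$ and $(nm)^5\le T$, the minimax value of $\mathbb E[\mathrm{NR}_I]$ is $T/(\ln T)^{1+o(1)}$. Algorithm 1 attains this rate.*

*Proof.* For (a), take $k=D=n/2$. For (b), take $D=\lceil\log_2T\rceil+1$ and $k=\lceil C'\ln D\rceil$. For large $C'$ and $T$ we have $m\le T^{1/10}$, and Theorem 4 gives $\Omega(T/(\ln T\ln\ln T))$. Theorem 1(a) gives $O(T(\ln\ln T)^3/\ln T)$. ∎

## 5 Conclusion

With a hidden shared coin, equilibrium learning in potential games survives arbitrary behavior by any set of players. The resulting guarantee is much more expensive than Nash regret or individual regret alone: both extremes admit polynomial rates, while two honest players and one malicious player already do not.

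We leave two questions open. For a fixed game, the best power of $\log T$ without communication lies between $1$ and $2$, and we have not determined it. We also do not know whether sublinear conditional Nash regret is possible with private randomness alone.

---

# Appendix

## A Analysis of the algorithms

We use three facts.

**Refinement.** Partition the rounds into cells on each of which $\pi^t$ is constant. Since a maximum of sums is at most the sum of the maxima,
$$\mathrm{NR}_{I,i}\le\sum_{\text{cells }S}\ \max_b\sum_{t\in S}\big[c_i(\pi^t,y^t)-c_i(b,\pi^t_{-i},y^t)\big].\tag{3}$$
A cell with one round contributes at most $1$.

**Freedman's inequality** (Freedman, 1975). If $X_1,\dots,X_h$ are martingale differences with $|X_t|\le V$ and conditional variances at most $V$, then
$$\Pr\Big(\Big|\sum_tX_t\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2hV+2Vs/3}\Big).$$

**Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). On at most $h$ loss vectors in $[0,1]^m$, Hedge with rate $\sqrt{8\ln m/h}$ has regret at most $\sqrt{h\ln m/2}$.

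### A.1 Proof of Theorem 1

We may assume that $T$ exceeds an absolute constant, since otherwise the bounds are trivial. Sums over $t$ below run over the complete epochs. The remaining rounds number fewer than $\tau$ and cost each player at most $1$ apiece.

We have $L+1\le\ln T$ and $nB\le(n\ln T)^4$, so $(nB)^L\le T^{1/10}$. Put $V_w=nm/(\gamma p(w))$. Using $nm\le T^{1/5}$, we get
$$T^{3/5}\le\tau\le2T^{3/5},\qquad V_w\le T,\qquad \frac{V_w}{N}\le(L+1)T^{-1/10}.$$
It follows that
$$4\sqrt{\frac{V_w\ln T}N}\le\frac\eta{10},\qquad T^{-1/5}\le\xi\le\min\Big\{\frac\eta{10},\ 4\sqrt{nm}\,T^{-1/5}\ln T\Big\}.\tag{4}$$

Let $x^{w,t}$ be the honest profile at node $w$ in round $t$. By (2) and induction on $|w|$, it is constant on level-$|w|$ blocks and is determined before the coin of round $t$. Define
$$r_i^{w,t}(b)=c_i(x^{w,t},y^t)-c_i(b,x^{w,t}_{-i},y^t),\qquad q_i^{w,t}(b)=\frac{\lambda_i^w(b)}{1+\sum_{b'}\lambda_i^w(b')},$$
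with the weights in force in round $t$. For $i\in I$ and $|w|<L$, equation (2) and the potential property give
$$\langle q_i^{w,t},r_i^{w,t}\rangle=c_i(x^{w,t},y^t)-c_i(x^{wi,t},y^t)=\Phi(x^{w,t},y^t)-\Phi(x^{wi,t},y^t).\tag{5}$$

**Lemma A.1 (Estimates).** *There is an event $\mathcal G$ of probability at least $1-T^{-4}$ on which, for all $i\in I$, $b$, $w$ and all blocks $J$,*
$$\Big|\frac1{|J|}\sum_{t\in J}\big[\hat c_i^{w,t}(b)-c_i(b,x_{-i}^{w,t},y^t)\big]\Big|\le4\sqrt{\frac{V_w\ln T}{|J|}}.$$

*Proof.* Condition on the past and on $y^t$. The indicator in step 4 has probability $\gamma p(w)/(n|\mathcal A_i|)$, and when it is $1$ the other honest players play $x_{-i}^{w,t}$. Each summand therefore has mean zero, absolute value at most $V_w$ and variance at most $V_w$.

Apply Freedman's inequality with $s=4\sqrt{V_w|J|\ln T}$, which is at most $|J|$ by (4). The failure probability is at most $2T^{-6}$. There are at most $nm\cdot2n^L\cdot T\le2T^{13/10}$ choices of $(i,b,w,J)$, so a union bound finishes the proof. ∎

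On $\mathcal G$, every $\hat r_i^w(J,b)$ used by the algorithm is within $\eta/5$ of the average of $r_i^{w,t}(b)$ over $J$, and the clipping to $[-2,2]$ is inactive. For the root over a whole epoch, the error is at most $2\xi$.

**Lemma A.2 (One edge of the tree).** *Let $i\in I$ and $|w|<L$, and let $J$ be a level-$|w|$ block. On $\mathcal G$,*
$$\sum_{t\in J}\langle q_i^{w,t},r_i^{w,t}\rangle\ge\max_b\sum_{t\in J}r_i^{w,t}(b)-6\eta|J|,\tag{6}$$
$$\sum_{t\in J}\langle q_i^{w,t},\tilde r_i^{w,t}\rangle\ge-m\omega|J|.\tag{7}$$

*Proof.* Index the sub-blocks of $J$ by $j\in[B]$. Write $\lambda_j,q_j,\hat r_j$ for the corresponding quantities, and put $\Lambda_j=1+\sum_b\lambda_j(b)$.

We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Since $|\eta\hat r_j(b)|\le2\eta\le1/2$, this gives $\lambda_{j+1}(b)\le\lambda_j(b)(1+\eta\hat r_j(b))$. Hence $\Lambda_{j+1}/\Lambda_j\le1+\eta\langle q_j,\hat r_j\rangle$, and
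$$\eta\sum_j\langle q_j,\hat r_j\rangle\ge\ln\Lambda_{B+1}-\ln\Lambda_1\ge\ln\Lambda_{B+1}-m\omega.$$

To get (7), use $\Lambda_{B+1}\ge1$, multiply by $|J|/(\eta B)$, and note that $\eta B\ge1$.

For (6), use
$$\ln\Lambda_{B+1}\ge\ln\lambda_{B+1}(b)=-2\ln T+\eta\sum_j\hat r_j(b)-4\eta^2B.$$
Since $2\ln T+m\omega\le\eta^2B$, we obtain $\sum_j\langle q_j,\hat r_j\rangle\ge\sum_j\hat r_j(b)-5\eta B$. Replacing the estimates by true averages on both sides costs at most $2\eta B/5$. Multiplying by $|J|/B$ gives (6). ∎

**Proof of (a).** For a level-$|w|$ block $J$, let $g_i(w,J)=\max_b\sum_{t\in J}r_i^{w,t}(b)$. This lies in $[0,|J|]$ because $x^w$ is constant on $J$. Let
$$\Psi_\ell=n^{-\ell}\sum_{|w|=\ell}\sum_t\Phi(x^{w,t},y^t).$$

For $j\notin I$ we have $x^{wj,t}=x^{w,t}$, so malicious children contribute no potential drop. By (5) and (6), on $\mathcal G$ and for $\ell<L$,
$$n^{-\ell}\sum_{|w|=\ell}\sum_J\sum_{i\in I}g_i(w,J)\le n(\Psi_\ell-\Psi_{\ell+1})+6n\eta T.$$
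For $\ell=L$, the left side is at most $nT$. Since $\Psi_0-\Psi_L\le RT$, averaging over $\ell$ gives, on $\mathcal G$,
$$\sum_{w,J}p(w)\sum_{i\in I}g_i(w,J)\le nT\Big(\frac{R+1}{L+1}+6\eta\Big).\tag{8}$$
Off $\mathcal G$, the left side is at most $nT$.

Now apply (3). For each $w$ and each level-$|w|$ block $J$, form one cell from the rounds of $J$ with $W_t=w$ and no explorer. Every other round is a cell by itself.

Let $\chi_t^w$ indicate that $W_t=w$ and there is no explorer. The cell $(w,J)$ contributes at most
$$p(w)\,g_i(w,J)+\max_b\Big|\sum_{t\in J}\big(\chi_t^w-(1-\gamma)p(w)\big)\,r_i^{w,t}(b)\Big|.$$
The last sum is a martingale with variance at most $p(w)|J|$, because $r_i^{w,t}$ is determined before the coin. Bounding the maximum by the Euclidean norm, its expectation is at most
$$\sqrt{mp(w)|J|}\le p(w)|J|\sqrt{V_w/N}\le\eta\,p(w)|J|.$$
These terms sum to at most $\eta T$ per player.

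The one-round cells contribute at most $\gamma T+\tau\le2\eta T$ per player in expectation. The failure of $\mathcal G$ contributes at most $T^{-3}\le\eta T$. Together with (8),
$$\sum_{i\in I}\mathbb E[\mathrm{NR}_{I,i}]\le nT\Big(\frac{R+1}{L+1}+10\eta\Big)\le\frac{40\,n(R+4)\,T\ln(n\ln T)}{\ln T}.$$

**Proof of (b).** Let $I=[n]$ and work on $\mathcal G$. Consider any initial run of epochs in which nobody uses Hedge. Each root move lowers $\Phi(x^\varnothing)$ by more than $2\xi$, so there are at most $n/(2\xi)$ moves.

Group these epochs into passes of $n$ consecutive epochs. Call an epoch *calm* if it belongs to a complete pass with no move. At most $n(n/(2\xi)+1)\le n^2/\xi$ epochs are not calm.

In a pass with no move, the root is constant and each player has been tested once. All true gaps at the root are therefore at most $6\xi$, and $G_i(e)\le8\xi$ throughout the pass. There are at most $T^{2/5}$ epochs and $G_i(e)\le2$ always, so $\sum_eG_i(e)\le\Theta$ over the run. By induction, nobody ever switches to Hedge.

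We claim that all weights stay at most $\omega$ during a calm epoch. Use induction on $|w|$. If the claim holds for the proper prefixes of $w$, then (2) gives
$$\sum_j\operatorname{TV}(x_j^w,x_j^\varnothing)\le Lm\omega.$$
All gaps at $x^w$ are then at most $6\xi+2Lm\omega\le\eta$. The estimated gains at $w$ are thus below $4\eta$, and step 5 only decreases the weights at $w$. This proves the claim.

So every round of a calm epoch without an explorer has Nash gap at most $6\xi+2Lm\omega$. The expected Nash regret is at most
$$(6\xi+2Lm\omega)T+\frac{\tau n^2}{\xi}+\gamma T+\tau+T^{-3},$$
and (4) gives the stated bound.

**Proof of (c).** Let $I=\{i\}$. We first bound the regret of the root strategy on $\mathcal G$. The epochs before the switch to Hedge contribute at most $\tau(\Theta+2)+2\xi T$. Those after it contribute at most $\tau\sqrt{T^{2/5}\ln m}+2\xi T$. By (4), the total is $O((n^2+\sqrt{nm}\ln T)T^{4/5})$. The failure of $\mathcal G$ adds at most $T^{-3}$ in expectation.

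Next we compare the strategy played with the root. The vector $q_i^{w,t}$ is determined before the coin, and $\tilde r_i^{w,t}$ has conditional mean $r_i^{w,t}$. Use (5), then (7) on $\mathcal G$ and $|\tilde r_i^{w,t}(b)|\le T$ off $\mathcal G$:
$$\mathbb E\sum_t\big[c_i(x^{wi,t},y^t)-c_i(x^{w,t},y^t)\big]=-\mathbb E\sum_t\langle q_i^{w,t},\tilde r_i^{w,t}\rangle\le m\omega T+T^{-2}\le1.$$
Each node is at most $L$ edges from the root, so its expected total cost exceeds that of the root by at most $L$. Averaging over $W_t$ and adding $\gamma T+\tau$ for exploration and the final rounds proves (c). ∎

### A.2 Proof of Theorem 2

Let $\bar y_J$ be the average of $y^t$ over a block $J$, and let $H$ denote entropy. For a block $J$ with sub-blocks $J_1,\dots,J_B$,
$$\frac1B\sum_j\mathrm{KL}(\bar y_{J_j}\,\|\,\bar y_J)=H(\bar y_J)-\frac1B\sum_jH(\bar y_{J_j}).$$
Average over $\ell$ and over the level-$\ell$ blocks $J$. The right side telescopes to at most $f\ln m/L$.

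Let $\delta_J=\frac1K\sum_{j\le K}\operatorname{TV}(\bar y_{J_j},\bar y_J)$. The inequalities of Pinsker and Jensen, with $B/K\le11/\epsilon$, give
$$\mathbb E_{\ell,J}[\delta_J]\le\sqrt{\frac BK\cdot\frac{f\ln m}{2L}}\le\frac\epsilon{10}.$$

Fix $J$. For the analysis, let the search run for all $K$ steps, producing honest pure profiles $\alpha^0,\dots,\alpha^K$. The profile that the algorithm keeps has the law of $\alpha^{K'}$, with $K'$ independent of this sequence.

If $i_j\notin I$, then $\alpha^j=\alpha^{j-1}$. If $i_j=i\in I$, then $\hat c_j(b)$ has conditional mean $c_i(b,\alpha^{j-1}_{-i},\bar y_{J_j})$ and variance at most $m/N$. Its largest error over $b$ therefore has mean at most $m/\sqrt N$. By the potential property,
$$\mathbb E\big[\Phi(\alpha^{j-1},\bar y_J)-\Phi(\alpha^j,\bar y_J)\big]\ge\frac1n\sum_{i\in I}\mathbb E\operatorname{gap}_i(\alpha^{j-1},\bar y_J)-\frac{2m}{\sqrt N}-2\operatorname{TV}(\bar y_{J_j},\bar y_J).$$
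Averaging over $j\le K$ gives
$$\frac1n\sum_{i\in I}\mathbb E\operatorname{gap}_i(\alpha^{K'},\bar y_J)\le\frac nK+\frac{2m}{\sqrt N}+2\delta_J.$$

Apply (3), with one cell for the rounds of $J$ after the search and one-round cells elsewhere. At most $K|J|/B$ rounds of $J$ are search rounds. Each contributes at most $1$ as its own cell, and removing it from $J$ changes the large cell by at most $1$. So $J$ contributes at most $|J|\big(\operatorname{gap}_i(\alpha^{K'},\bar y_J)+2K/B\big)$.

Fewer than $B^L\le T/N$ rounds lie outside all blocks. Therefore
$$\frac1{nT}\sum_{i\in I}\mathbb E[\mathrm{NR}_{I,i}]\le\frac nK+\frac{2m}{\sqrt N}+\frac\epsilon5+\frac{2K}B+\frac1N\le\epsilon.\qquad∎$$

## B Analysis of the lower bounds

### B.1 Proof of Theorem 3

Let $h=2^D$ with $D\ge1$. In this subsection $\langle u,v\rangle=\frac1h\sum_{t\le h}u_tv_t$.

**Lemma B.1.** *Let $A:[-1,1]^h\to[-1,1]^h$ be Lipschitz, with $A_t(u)$ depending only on $u_1,\dots,u_{t-1}$. Suppose that for all $u,v$,*
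$$\langle u,A(v)\rangle\le\langle u,A(u)\rangle+r,\qquad|\langle u,\mathbf 1\rangle|\le\langle u,A(u)\rangle+r.\tag{9}$$
*Then $r\ge1/\big(16D^2\sqrt{\ln(32D^2)}\big)$.*

*Proof.* **Step 1: Gaussian inputs.** Let $K=2\sqrt{\ln(32D^2)}$. For $g\in\mathbb R^h$, put $\tilde A(g)=A(\operatorname{clip}(g/K))$, where each coordinate is clipped to $[-1,1]$.

If $g_t\sim N(0,2)$, then $\mathbb E(|g_t|-K)_+\le2e^{-K^2/4}=1/(16D^2)$. Set $r'=Kr+1/(8D^2)$. Let $g,g'$ be any jointly distributed vectors with $N(0,2)$ coordinates. Splitting each into its clipped part and the remainder, (9) gives
$$\mathbb E\langle g',\tilde A(g)\rangle\le\mathbb E\langle g',\tilde A(g')\rangle+r',\qquad\mathbb E|\langle g,\mathbf 1\rangle|\le\mathbb E\langle g,\tilde A(g)\rangle+r'.\tag{10}$$

Let $J_d(t)$ be the dyadic interval of length $2^d$ containing $t$. Take independent standard Gaussians $Z$ and $(Z_J)$, and define
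$$g_t=Z+\frac1{\sqrt D}\sum_{d=0}^{D-1}Z_{J_d(t)}.$$
The vector $g$ has a density and $\tilde A$ is Lipschitz, so $M_{ts}=\mathbb E[\partial_s\tilde A_t(g)]$ is well defined. It vanishes for $s\ge t$. Gaussian integration by parts gives
$$\mathbb E[Z_J\tilde A_t(g)]=\frac1{\sqrt D}\sum_{s\in J}M_{ts},\qquad\mathbb E[Z\tilde A_t(g)]=\sum_sM_{ts}.$$

For $0\le d\le D$, let $\rho_d=\frac1h\sum_t\sum_{s\in J_d(t)}M_{ts}$. Then $\rho_0=0$ and
$$\mathbb E\langle g,\tilde A(g)\rangle=\rho_D+\frac1D\sum_{d<D}\rho_d.\tag{11}$$

**Step 2: Rotation.** Choose angles $\theta_0,\dots,\theta_{D-1}$. For each pair of dyadic siblings $J,J'$ of length $2^d$, with $J$ earlier, put
$$Z'_J=Z_J\cos\theta_d-Z_{J'}\sin\theta_d,\qquad Z'_{J'}=Z_J\sin\theta_d+Z_{J'}\cos\theta_d.$$
Build $g'$ from $Z$ and $(Z'_J)$ in the same way as $g$. It has the same law as $g$.

We have $M_{ts}=0$ for $t\in J$ and $s\in J'$. Hence $\rho_{d+1}-\rho_d$ equals $\frac1h\sum_{t\in J',\,s\in J}M_{ts}$, summed over the sibling pairs of length $2^d$. It follows that
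$$\mathbb E\langle g',\tilde A(g)\rangle=\rho_D+\frac1D\sum_{d<D}\big[\rho_d\cos\theta_d+(\rho_{d+1}-\rho_d)\sin\theta_d\big].$$
Maximize over the angles and compare with (10) and (11). This gives
$$\sum_{d<D}e_d\le Dr',\qquad\text{where }e_d=\sqrt{\rho_d^2+(\rho_{d+1}-\rho_d)^2}-\rho_d\ge0.$$

**Step 3: Summing over scales.** Write $\rho^+=\max\{\rho,0\}$. The identity $(\rho_{d+1}-\rho_d)^2=e_d^2+2e_d\rho_d$ implies
$$\rho_{d+1}\le\rho_d^++e_d+\sqrt{2e_d\rho_d^+}\le\Big(\sqrt{\rho_d^+}+\sqrt{e_d}\Big)^2.$$
Since $\rho_0=0$, Cauchy–Schwarz gives $\rho_d\le\big(\sum_{j<D}\sqrt{e_j}\big)^2\le D^2r'$ for every $d\le D$.

The variable $\langle g,\mathbf 1\rangle$ is centered Gaussian with variance at least $1$. By (10) and (11),
$$\sqrt{2/\pi}\le2D^2r'+r'\le3D^2r'.$$
Thus $r'\ge1/(4D^2)$, which gives $r\ge1/(8KD^2)$. ∎

**Proof of Theorem 3.** Let $u,v\in[-1,1]^h$. In round $t\le h$, player $3$ draws $z_1,z_2$ independently with means $u_t,v_t$. In later rounds both means are zero.

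The observations of player $1$ involve only $z_1$. So, averaging over all shared and private randomness, $F_t(u)=\mathbb E[a_1^t]$ is a multilinear polynomial in $u_1,\dots,u_{t-1}$ that does not depend on $v$. Define $G_t(v)=\mathbb E[a_2^t]$ likewise.

Suppose that $\mathbb E[\mathrm{NR}_I]\le\epsilon T$ for all $u,v$. Put $r=8\epsilon$, so that $r\ge4\epsilon T/h$. In (1), choose the map that copies the other honest player's strategy. This gives
$$\langle u,G(v)\rangle\le\langle u,F(u)\rangle+r,\qquad\langle v,F(u)\rangle\le\langle v,G(v)\rangle+r.$$
Constant maps give
$$|\langle u,\mathbf 1\rangle|\le\langle u,F(u)\rangle+r,\qquad|\langle v,\mathbf 1\rangle|\le\langle v,G(v)\rangle+r.$$
Exchange the names $u$ and $v$ in the second inequality of each pair, and average it with the first. Then $A=(F+G)/2$ satisfies (9), and Lemma B.1 gives the bound on $\epsilon$.

For the last claim, consider the linear functionals $\mathbb E_\mu[z_1(a_2-a_1)]$ and $\mathbb E_\mu[z_1(\pm1-a_1)]$, and their analogues for player $2$. They are nonpositive on $\mathcal E_I$ and $2$-Lipschitz in $\ell_1$. So $\mathbb E\operatorname{dist}_{\ell_1}(\bar\mu_T,\mathcal E_I)\le\epsilon$ implies the same four inequalities. ∎

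### B.2 Proof of Theorem 4

**The game.** Let $q=64k^2D^3$ and $\theta=1/(8kD)$. An honest pure profile is a vector $a\in[q]^D$, and a malicious one is a vector $y\in([q]\cup\{*\})^D$. On each side, the $D$ coordinates are divided among the $k$ players, with at most $\lceil D/k\rceil$ per player.

Coordinate $d$ *matches* if $y_d\in\{*,a_d\}$. Let $S(a,y)$ be the length of the longest initial run of matching coordinates. Every player has cost $1-S(a,y)/D$.

**The malicious sequence.** For each binary string $u$ of length less than $D$, draw an independent uniform key $\kappa_u\in[q]$. Label round $t$ by the $D$-bit expansion $\sigma$ of $2t-1$. The labels increase lexicographically with $t$, and all end in $1$. In round $t$, play
$$y_d^t=\begin{cases}\kappa_{\sigma_{<d}}&\text{if }\sigma_d=1,\\ *&\text{if }\sigma_d=0.\end{cases}$$
The key $\kappa_u$ is shown only in rounds whose label begins with $u1$.

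**The deviations.** For a mixed honest profile $x$, let $x_d$ be the law of its $d$-th coordinate. Define a string $s=s(x)\in\{0,1\}^D$ and a target $z(x)\in[q]^D$ recursively by
$$z_d(x)=\kappa_{s_{<d}},\qquad s_d=\mathbf 1\{x_d(z_d(x))\ge\theta\}.$$
Let $\phi_i(x)$ consist of player $i$'s coordinates of $z(x)$. These maps depend on the keys. This is allowed, because (1) holds for every realization.

Fix a round $t$ with label $\sigma$. Write $s=s(\pi^t)$ and $z=z(\pi^t)$, and draw $a\sim\pi^t$.

**Step 1: $s<\sigma$ with high probability.** Suppose that $s\ge\sigma$. Then there is a $d$ with $s_{<d}=\sigma_{<d}$ and $s_d=1$, such that either $\sigma_d=0$ or $d=D$.

For each $d$ with $\sigma_d=0$ or $d=D$, the key $\kappa_{\sigma_{<d}}$ has not been shown before round $t$. It is therefore independent of $\pi^t$. At most $1/\theta$ symbols have mass at least $\theta$ in coordinate $d$. Hence
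$$\Pr(s\ge\sigma)\le\frac{D}{\theta q}=\theta.$$

**Step 2: The deviations gain.** Suppose that $s<\sigma$, and let $d^*$ be the first position where they differ. Then $s_{d^*}=0$ and $\sigma_{d^*}=1$. The target $z$ matches $y^t$ in every coordinate $d\le d^*$, and $y^t_{d^*}=z_{d^*}$. Since $s_{d^*}=0$, the event $a_{d^*}=z_{d^*}$ has conditional probability less than $\theta$.

Outside that event, $S(a,y^t)<d^*$. Replacing any one player's coordinates by those of $z$ keeps the first $S(a,y^t)$ coordinates matched, so it does not raise the cost. For the owner of coordinate $S(a,y^t)+1$, it lowers the cost by at least $1/D$.

**Conclusion.** With probability at least $1-2\theta$, the gains of the $k$ deviations in round $t$ sum to at least $1/D$. They always sum to at least $-k$. Their expected sum is therefore at least
$$\frac{1-2\theta}{D}-2\theta k\ge\frac1D-4\theta k=\frac1{2D}.$$
Summing over $t$ and using (1),
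$$\mathbb E[\mathrm{NR}_I]\ge\frac1k\sum_{i\in I}\mathbb E[\mathrm{NR}_{I,i}]\ge\frac T{2kD}.$$
This expectation includes the keys, so some fixed choice of keys attains the bound. ∎
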